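# A Short Proof of the Error Bound for Data-Driven Two-Sided Moment Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the theorem of Mao and Scarciotti that their least-squares estimate of the two-sided interpolation matrix $\Upsilon\Pi$ has bounded error along a suitable sampling sequence. The setting is theirs: an asymptotically stable linear system, simple and disjoint interpolation points on the imaginary axis, and an excitable signal generator. Under uniform sampling without aliasing, the estimate is a product of three bounded matrices, and the theorem follows. A separate short calculation bounds the error in terms of the error in the moments $\Upsilon B$. An example shows that full rank of the data alone does not keep the estimate bounded.

## 1 Introduction

Moment matching replaces a dynamical system with a model of lower order whose transfer function agrees with the original one at chosen interpolation points, see, *e.g.*, [1]. In [2, 3] the moments are encoded in two matrices, $C\Pi$ and $\Upsilon B$, which describe the steady states of interconnections between the system and signal generators. These matrices can be estimated from time-domain data, as shown in [4] and [5], respectively.

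The two-sided model of [6], which has order $\nu$ and interpolates at $2\nu$ points, also requires the matrix $\Upsilon\Pi$. Mao and Scarciotti [7] introduced a least-squares estimate of this matrix. Their main result, [7, Theorem 6], states that its error is bounded along a suitable sampling sequence.¹ Their proof has four stages. They show that an ideal estimator, built on an unmeasurable signal $d$, converges, using an invariant manifold and a rank lemma from [8]. They derive a differential equation for $d$. They bound the distance between $d$ and a computable surrogate $\hat d$. Finally, they treat the actual estimator as a perturbation of the ideal one.

We prove the theorem directly. Since $\Upsilon\Pi$ is constant, it is enough to bound the estimate itself. Under uniform sampling without aliasing, the estimate is the product of a window of data, a constant matrix and a matrix exponential, and each factor is bounded. The argument needs no signal $d$, ideal estimator, invariant manifold, Sylvester equation or external rank lemma. It gives explicit sampling times and a bound valid from the first window. It also supplies a step that is incomplete in [7], where the boundedness of a pseudoinverse is inferred from the boundedness and full rank of the data.

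The tools are classical. Reading marginal stability from a block-triangular matrix is the idea of [7, Lemma 5]. It is applied there to the error $d-\hat d$, and here to the data. The condition on the sampling period is the familiar one under which sampling preserves controllability [9]. The Vandermonde factorization of uniformly spaced snapshots is standard in Prony's method and in dynamic mode decomposition, see, *e.g.*, [10]. The interconnection framework is surveyed in [11], and two-sided matching has since been extended to quadratic-bilinear [12] and hybrid [13] systems. We know of no proof of the theorem other than that of Mao and Scarciotti.

Section 2 describes the estimator and states the theorem of [7]. Section 3 contains the proof, and Section 3.1 quantifies the error. Section 4 gives the example.

**Notation** The imaginary axis and the open left half-plane are $\mathbb C_0$ and $\mathbb C_{<0}$. We write $\sigma(\cdot)$ for the spectrum, $\otimes$ for the Kronecker product and $\operatorname{vec}$ for column stacking. The symbol $\|\cdot\|$ stands for the $\infty$-norm and the matrix norm it induces; other norms only change the constants. If $M$ is real with full row rank, then $M^\dagger:=M^\top(MM^\top)^{-1}$. It follows from this formula that $MM^\dagger=I$ and that $(EM)^\dagger=M^\dagger E^{-1}$ for any real invertible $E$.

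¹ All statement numbers and all comments on the proofs of [7] refer to the arXiv version.

## 2 Preliminaries

This section fixes the setting of [7] and recalls the statement to be proved.

### 2.1 The Two-Sided Interconnection

Let $(A,B,C)$ be a real single-input single-output system with state $x(t)\in\mathbb R^n$. It is driven by a signal generator with state $\omega(t)\in\mathbb R^\nu$, and it drives a filter with state $\varpi(t)\in\mathbb R^\nu$:

$$
\dot\omega=S\omega,\qquad \dot x=Ax+BL\omega,\qquad \dot\varpi=Q\varpi+RCx. \tag{1}
$$

Here $S,Q\in\mathbb R^{\nu\times\nu}$ and $L^\top,R\in\mathbb R^\nu$. The initial conditions are $\omega(0)=\omega_0$, $x(0)=0$ and $\varpi(0)=0$.

**Assumption 1.** We have $\sigma(A)\subset\mathbb C_{<0}$. The eigenvalues of $S$ and of $Q$ are simple and lie in $\mathbb C_0$, and $\sigma(S)\cap\sigma(Q)=\emptyset$.

**Assumption 2.** The vectors $\omega_0,S\omega_0,\dots,S^{\nu-1}\omega_0$ span $\mathbb R^\nu$, *i.e.*, $(S,\omega_0)$ is excitable in the sense of [8].

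We denote the eigenvalues of $S$ by $s_1,\dots,s_\nu$. Under Assumption 1, the matrices $\Pi$ and $\Upsilon$ are uniquely defined by

$$
A\Pi+BL=\Pi S,\qquad Q\Upsilon=\Upsilon A+RC. \tag{2}
$$

### 2.2 Estimation of $\Upsilon\Pi$

Let $b\in\mathbb R^\nu$ be any estimate of $\Upsilon B$ (written $\widetilde{\Upsilon B}_i$ in [7]). The surrogate system is

$$
\dot{\hat d}=Q\hat d+bL\omega,\qquad \hat d(0)=0. \tag{3}
$$

Set $z:=\hat d-\varpi$. Given sampling times $0\le t_0<t_1<\cdots$ and a window length $p\ge\nu$, define for $k\ge p-1$

$$
\Omega_k:=\begin{bmatrix}\omega(t_{k-p+1})&\cdots&\omega(t_k)\end{bmatrix},\qquad
Z_k:=\begin{bmatrix}z(t_{k-p+1})&\cdots&z(t_k)\end{bmatrix}.
$$

The estimate of [7] is $\operatorname{vec}(\widehat{\Upsilon\Pi}_k)=(O_k^\top O_k)^{-1}O_k^\top\widehat P_k$, with $O_k=\Omega_k^\top\otimes I_\nu$ and $\widehat P_k=\operatorname{vec}(Z_k)$. Since $O_k\operatorname{vec}(M)=\operatorname{vec}(M\Omega_k)$, this is the least-squares solution of $M\Omega_k=Z_k$. It is therefore well-defined exactly when $\Omega_k$ has rank $\nu$, and then

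$$
\widehat{\Upsilon\Pi}_k=Z_k\Omega_k^\dagger. \tag{4}
$$

**Theorem 1** ([7, Theorem 6]). Suppose Assumptions 1 and 2 hold, $(A,B,C)$ is minimal, $(S,L)$ is observable and $(Q,R)$ is controllable. Let $b$ be an estimate of $\Upsilon B$ and let $p\ge\nu$. Then there are sampling times $t_k\to\infty$ and a constant $\gamma>0$ such that, for all sufficiently large $k$,

$$
\|\widehat{\Upsilon\Pi}_k-\Upsilon\Pi\|\le\gamma. \tag{5}
$$

## 3 Error Bound via Factorization of the Estimate

We prove the following statement, which contains Theorem 1.

**Theorem 2.** Suppose Assumptions 1 and 2 hold, and let $b\in\mathbb R^\nu$ and $p\ge\nu$. Let $t_k=kh$, where $h>0$ is such that $e^{s_1h},\dots,e^{s_\nu h}$ are distinct (this holds whenever $h\max_j|s_j|<\pi$). Then there exists $\gamma>0$ such that $\widehat{\Upsilon\Pi}_k$ is well-defined and satisfies (5) for every $k\ge p-1$.

*Proof.* Write $\omega_0=v_1+\dots+v_\nu$ with $Sv_j=s_jv_j$. The span of the $v_j$ contains every $S^m\omega_0$, so by Assumption 2 they form a basis of $\mathbb C^\nu$. The first window

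$$
\Omega:=\Omega_{p-1}=\begin{bmatrix}v_1&\cdots&v_\nu\end{bmatrix}\big[(e^{s_jh})^m\big]_{1\le j\le\nu,\;0\le m<p}
$$

thus has rank $\nu$, because the second factor is a Vandermonde matrix with distinct nodes. Every later window is $\Omega_k=e^{St_{k-p+1}}\Omega$. Hence (4) is well-defined and reads

$$
\widehat{\Upsilon\Pi}_k=Z_k\;\Omega^\dagger\;e^{-St_{k-p+1}}. \tag{6}
$$

The middle factor is constant. The last factor is bounded, since $S$ is diagonalizable with imaginary eigenvalues. For the first factor, (1) and (3) give

$$
\begin{bmatrix}\dot\omega\\ \dot x\\ \dot z\end{bmatrix}
=\begin{bmatrix}S&0&0\\ BL&A&0\\ bL&-RC&Q\end{bmatrix}
\begin{bmatrix}\omega\\ x\\ z\end{bmatrix}. \tag{7}
$$

By Assumption 1, each eigenvalue of this block-triangular matrix either lies in $\mathbb C_{<0}$ or is simple and lies in $\mathbb C_0$. So $z$ is bounded on $[0,\infty)$, and $Z_k$ is bounded in $k$. The product (6) is therefore bounded, and so is its distance from the constant matrix $\Upsilon\Pi$. ∎

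This completes the proof of Theorem 1. Nothing below is needed for it.

**Remark 1.** The proof does not use minimality, the observability of $(S,L)$, the controllability of $(Q,R)$, or the zero initial conditions of $x$, $\varpi$ and $\hat d$.

### 3.1 Size of the Error

Theorem 1 does not say how large $\gamma$ is. However, the constant produced by the argument of [7] scales with the error in $b$, and [7, Lemma 4] gives convergence when $d=\varpi+\Upsilon x$ is available. Both facts can be recovered with one more calculation, based on the changes of coordinates of [2, 3].

**Proposition 3.** Suppose Assumptions 1 and 2 hold, and fix $p\ge\nu$. There exist $c,\mu>0$, independent of $b$, of $k$ and of the sampling times, such that whenever $\Omega_k$ has rank $\nu$,

$$
\|\widehat{\Upsilon\Pi}_k-\Upsilon\Pi\|\le c\,\|\Omega_k^\dagger\|\left(\|b-\Upsilon B\|+e^{-\mu t_{k-p+1}}\right). \tag{8}
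$$

For the sampling times of Theorem 2, $\alpha:=\sup_k\|\Omega_k^\dagger\|$ is finite, and so

$$
\limsup_{k\to\infty}\|\widehat{\Upsilon\Pi}_k-\Upsilon\Pi\|\le c\,\alpha\,\|b-\Upsilon B\|.
$$

*Proof.* Let $\epsilon:=b-\Upsilon B$. Since $\sigma(S)\cap\sigma(Q)=\emptyset$, the equation

$$
XS-QX=\epsilon L \tag{9}
$$

has a unique solution $X$, which depends linearly on $\epsilon$. By (2), (7) and (9),

$$
\begin{aligned}
\tfrac{d}{dt}(x-\Pi\omega)&=A(x-\Pi\omega),\\
\tfrac{d}{dt}(z-\Upsilon x-X\omega)&=Qz-(RC+\Upsilon A)x+(\epsilon L-XS)\omega=Q(z-\Upsilon x-X\omega).
\end{aligned}
$$

Solving these equations with $x(0)=0$ and $z(0)=0$ gives

$$
z(t)-\Upsilon\Pi\,\omega(t)=\left(Xe^{St}-e^{Qt}X-\Upsilon e^{At}\Pi\right)\omega_0. \tag{10}
$$

The matrices $e^{St}$ and $e^{Qt}$ are bounded and $e^{At}$ decays exponentially. Hence, for $t\ge0$, the norm of (10) is at most $c_0(\|\epsilon\|+e^{-\mu t})$, with $c_0,\mu>0$ independent of $b$. Now

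$$
\widehat{\Upsilon\Pi}_k-\Upsilon\Pi=(Z_k-\Upsilon\Pi\,\Omega_k)\,\Omega_k^\dagger,
$$

and the $p$ columns of the first factor are samples of (10). This proves (8) with $c=pc_0$. For the sampling times of Theorem 2, $\Omega_k^\dagger=\Omega^\dagger e^{-St_{k-p+1}}$ is bounded. ∎

**Remark 2.** If $b=\Upsilon B$, then $X=0$ and $z=\Upsilon x$, that is, $\hat d=d$. The estimate (4) is then the ideal estimator of [7]. By (8) it converges exponentially to $\Upsilon\Pi$ along the sampling times of Theorem 2, which gives [7, Lemma 4].

## 4 Example

In the proof of [7, Lemma 4], the matrices $(O_k^\top O_k)^{-1}O_k^\top$ are taken to be bounded because $O_k$ has full rank and $\omega$ is bounded. The proof of [7, Theorem 6] reuses this bound. We show that these two properties imply neither that bound nor (5), so some further condition on the sampling times is needed.

Take any minimal, asymptotically stable system and any $b$ with $\epsilon=b-\Upsilon B\neq0$. Let $\nu=p=2$ and

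$$
S=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad Q=2S,\qquad \omega_0=R=L^\top=\begin{bmatrix}1\\0\end{bmatrix}.
$$

All the hypotheses of Theorem 1 hold, and $\omega(t)=[\cos t\;\;\sin t]^\top$. Using $Q^2=-4I$, one checks that the solution of (9) is $X=\tfrac13[\,Q\epsilon\;\;-\epsilon\,]$.

Choose $t_k=k\pi+2^{-k}$. Then $\det\Omega_k=\sin(2^{-k})\ne0$ for all $k\ge1$, so every window has full rank and $\widehat{\Upsilon\Pi}_k\Omega_k=Z_k$. As $k\to\infty$, we have $w_k:=\omega(t_{k-1})+\omega(t_k)\to0$ and $e^{Qt_k}\to I$. By (10),

$$
\widehat{\Upsilon\Pi}_k\,w_k=z(t_{k-1})+z(t_k)\;\longrightarrow\;-2X\omega_0=-\tfrac23Q\epsilon\neq0.
$$

Hence $\|\widehat{\Upsilon\Pi}_k\|\to\infty$, however small the nonzero error $\epsilon$ is. Since $Z_k$ is bounded, $\|\Omega_k^\dagger\|\to\infty$ as well.

This does not contradict Theorem 1, which asks for only one suitable sequence. By Theorem 2, $t_k=k\pi/2$ is such a sequence for this example.

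## Conclusions

The error bound of Mao and Scarciotti follows, under their hypotheses, from the factorization (6) and the marginal stability of the cascade (7). It holds from the first window for every uniform sampling period that does not alias the eigenvalues of $S$. For these periods, the asymptotic error is at most a constant multiple of the error in $\Upsilon B$. For general sampling times, the estimate can diverge even though every window has full rank.
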